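\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\newtheorem{thm}{Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{exe}{Example}

\begin{document}
\title{Adaptation to unknown tame irregularities\\ for densities in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate on a cube of $\R^d$ a density obtained from an $\alpha$-H\"older function of any number of variables by an unknown reweighting and an unknown map. The weight and the map are assumed to be tame, that is, definable in some o-minimal structure. The density may thus have jumps and poles along unknown curved sets with corners and cusps. We show that the cost of these irregularities is governed by an integrability exponent $s>1$ alone. If $p<s(2\alpha+d)/(\alpha s+\alpha+d)$, and in particular for the total variation loss, one polynomial-time estimator attains in $L_p$ the minimax rate $n^{-\alpha/(2\alpha+d)}$ of densities without irregularities. It loses no logarithmic factor and does not use the transformation, $\alpha$, $s$ or $p$. For $d\ge2$ this condition on $p$ is necessary. Beyond it, the same estimator attains the optimal exponent. Adaptation rests on an aggregation rule that satisfies an oracle inequality on every window of an overlapping collection at once.
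\end{abstract}

\section{Introduction}

\subsection{Context and motivations}

Many usual densities are smooth except at a few places, where they jump, have a kink or blow up. Duval and Schmisser \cite{DS} asked whether such irregularities slow down estimation. On the real line, for a bounded density that is $\alpha$-H\"older between finitely many points, they let the bandwidth of a kernel estimator shrink near these points. This gives an integrated $L_p$-risk of order $n^{-p\alpha/(2\alpha+1)}+n^{-1}$, with a smaller second term if the density is also H\"older across the points. For a pole $x^{-\eta}$ and $p=2$, the second term becomes $n^{-(1-2\eta)/(1-\eta)}$. For bounded densities with unknown irregularity points, they use the method of \cite{LMS} and pay a factor $(\log n)^{p/2}$.

In several dimensions the irregular set is no longer finite. Truncating a smooth law creates jumps along hypersurfaces, which may cross or be tangent. Mapping it by a polynomial creates poles along folds, which may end in cusps. No choice of a variable bandwidth removes their effect (see Remark \ref{rmk:kernel}).

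\medskip
The adaptive theory on Nikolskii classes \cite{GL,Lep} sees a jump along a hypersurface as a lack of global regularity, so its rates stop improving with $\alpha$. Faster rates are known for bounded functions whose pieces are delimited by smooth hypersurfaces, see \cite{KT,Don} and, for intersections of such pieces, \cite{IF}. These results mostly concern regression and the $L_2$ loss, and the adaptive ones involve logarithmic factors. Pointwise density estimation on domains of complicated shape is studied in \cite{BK}. The approximation of tame Lipschitz functions by polynomials on polyhedra is considered in \cite{BANM}.

\bigskip
In this work we describe irregularities by the way they arise. A latent variable $Z$, of any dimension, has density $gw$, where $g$ is $\alpha$-H\"older, and we observe copies of $X=G(Z)$. The weight $w$ and the map $G$ are unknown and tame. This allows every formula built from algebraic operations, $\exp$, $\log$, analytic functions on compact boxes and case distinctions. We do not assume that $G$ is continuous or injective, or that its Jacobian stays away from zero. We only require an $L_s$ bound, for some $s>1$, on $w$ and on the density obtained when $g=1$. We then construct an estimator such that, for $1\le p<s$ (see Theorem \ref{thm:main}),
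\[
\E\left[\int_{I_0}|\hat f(x)-f(x)|^p\rmd x\right]\le C\left(n^{-\frac{p\alpha}{2\alpha+d}}+n^{-\frac{s-p}{s-1}+\eps}\right).
\]
The estimator depends on a single integer, which plays the role of the order of a kernel, and $\eps>0$ is as small as desired when this integer is large.

The first term is the minimax risk for $\alpha$-H\"older densities on $\R^d$, and it always dominates when $p=1$. The second term reduces to the two exponents of \cite{DS} recalled above when $s=\infty$, or when $p=2$ and $s\uparrow1/\eta$. Neither the shape of the irregular set nor the latent dimension appears in the exponents. Theorem \ref{thm:LB} shows that both terms are needed and that, for $d\ge2$, neither $\eps$ nor the condition $s>1$ can be removed. To our knowledge the bound is new even for $p=1$ and polynomial maps $G$.

\medskip
Two tools are borrowed from other fields. The first is the smooth parametrization theorem of Yomdin and Gromov, extended to tame sets by Pila and Wilkie \cite{PW}; see \cite{Yom} for a survey that includes its use in approximation. We use it to change coordinates locally, in the spirit of the transformation estimators of \cite{WMR}. The second is prediction with sleeping experts \cite{FSSW}, which gives local risk bounds in regression \cite{CG} and in multi-group learning \cite{SCGS}. We develop a version for unbounded densities and for all $L_p$ losses at once (Theorem \ref{thm:agg}).

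The result does not contain all of \cite{DS}. Oscillations such as $\sin(1/x)$ are not tame, and we do not exploit additional global H\"older regularity. The constant $C$ is not explicit, and the degree of the polynomial running time is large.

\bigskip
The rest of this section recalls what we need from tame geometry. Section \ref{sec:windows} introduces the classes and the local estimators, and states the oracle upper bound and the lower bounds. Section \ref{sec:adapt} contains the adaptive procedure and the main result. Proofs are in Section \ref{sec:proofs}.

\subsection{Tame sets and their parametrizations}

\textbf{Notations.} We set $I=(0,1)$ and $I_0=I^d$. The $L_p$-norm on $S$ is $\|\cdot\|_{p,S}$. We write $|S|$ for the volume of a set, or its cardinality if it is finite, and $|x|$ for the maximum norm of a vector. A dyadic number is an integer power of $2$. Let $\lfloor\alpha\rfloor$ be the largest integer strictly smaller than $\alpha$. The ball $\Sigma(\alpha,L)$ consists of the functions on a closed unit cube whose derivatives up to order $\lfloor\alpha\rfloor$ are bounded by $L$, those of order $\lfloor\alpha\rfloor$ being $(\alpha-\lfloor\alpha\rfloor)$-H\"older with constant $L$. The positive constants $c,C$ may depend on the class considered and on $p,\eps,r$, but never on $n$ or on the density in the class.

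\medskip
An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^\ell$, called definable, with the following properties. It contains the semialgebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\R$ are the finite unions of points and intervals. A map is definable if its graph is. A set or a map is \emph{tame} if it is definable in some o-minimal structure. The formulas mentioned above are all definable in the structure $\R_{\rm an,exp}$, see \cite{vdD,vdDM}.

Compositions, inverses and derivatives of definable maps are definable. For every $j$, a definable map on $I^\ell$ is $C^j$ outside a closed null set. A definable function of $(\theta,t)$, $t\in\R$, is piecewise monotone in $t$, and the number of pieces is bounded independently of $\theta$.

A map $\phi=(\phi_1,\dots,\phi_\ell)$ on a box is \emph{triangular} if $\phi_i$ depends only on $u_1,\dots,u_i$. It is \emph{increasing} if each $\phi_i$ is strictly increasing in $u_i$; it is then injective. For a $C^1$ triangular map on an open box, $J_\phi=\prod_i\partial_i\phi_i$ denotes its Jacobian. We use the following form of the Yomdin--Gromov lemma. It is Theorem 1.18 of Novikov and Zak \cite{NZ}, which refines the version of Binyamini and Novikov \cite{BN}, applied to a cell decomposition compatible with $E$.

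\begin{thmA}
Let $E\subset I^\ell$ be definable and $j\ge1$. There is a finite partition of $I^\ell$ into cells, each contained in $E$ or disjoint from $E$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each cell is the image of a product of $\ell$ factors, equal to $I$ or $\{0\}$, by a definable increasing triangular $C^j$ map with bounded derivatives up to order $j$.
\item If the projections of two cells on the first $i$ coordinates meet, then they coincide, and so do the first $i$ components of the two maps.
\end{enumerate}
\end{thmA}

If the first coordinates are parameters, fixing them gives such a partition for each fibre of $E$. The number of cells and the bounds on the derivatives do not depend on the parameters, and the maps depend definably on them.

\section{Estimators with curved windows}\label{sec:windows}

\subsection{Rates on tame images of H\"older functions}

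\begin{defi}[Tame images]
A tame family $\T=(w_\theta,G_\theta)_{\theta\in I^k}$ is given by two maps
\[
w:I^k\times I^D\to[0,\infty),\qquad G:I^k\times I^D\to I_0,
\]
definable in the same o-minimal structure, where $k$ and $D$ are arbitrary. Denote by $T_\theta g$ the density, when it exists, of the image of the measure $g(z)w_\theta(z)\rmd z$ by $G_\theta$. For $1<s\le\infty$, the class $\Sigma_\T(\alpha,L,s,M)$ consists of the probability densities $f$ on $\R^d$ such that $f=T_\theta g$ on $I_0$, for some $\theta$ and $g$ satisfying
\[
g\in\Sigma(\alpha,L),\qquad \|w_\theta\|_s\le M,\qquad\|T_\theta1\|_s\le M .
\]
\end{defi}

Nothing is assumed outside $I_0$. Observations falling there are ignored, and from now on $f$ stands for $f\one_{I_0}$. We set $s'=s/(s-1)$ and, for $1\le p<s$,
\[
\nu_0=\frac{p\alpha}{2\alpha+d},\qquad \nu_1=\frac{s-p}{s-1}\qquad(s'=\nu_1=1\text{ if }s=\infty).
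\]

Let $X_1,\dots,X_n$ be i.i.d.\ observations. Fix an integer $r\ge2$, let $\eta$ be the largest dyadic number not exceeding $n^{-1/\sqrt r}$, and set $\tau=\eta^r\le n^{-\sqrt r}$. A \emph{chart} is a pair $(Q,\psi)$, where $Q\subset I^d$ is an open dyadic cube of side $\eta$ and $\psi$ is a triangular polynomial map such that
\begin{itemize}
\item $\psi$ has degree at most $r+1$ and coefficients in $\tau^2\mathbb Z\cap[-n,n]$,
\item $\partial_i\psi_i\ge\tau/2$ on $Q$ for $1\le i\le d$.
\end{itemize}

Given a chart and a dyadic bandwidth $h\in[1/n,\eta]$, cut $Q$ into cubes $R$ of side $h$. Let $\Pi_R$ be the kernel of the orthogonal projection of $L_2(R,J_\psi(u)\rmd u)$ onto the polynomials of degree at most $2r$. Let $N_R$ be the number of observations in $\psi(R)\cap I_0$. For $x\in\psi(R)$, define
\begin{equation}\label{eq:local}
\tilde f(x)=\frac1n\sum_{i:\,X_i\in\psi(R)\cap I_0}\Pi_R\big(\psi^{-1}(x),\psi^{-1}(X_i)\big),\qquad
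\hat c(x)=\big(\tilde f(x)\big)_+\one_{N_R\ge\log^2n}.
\end{equation}
For each dyadic $\lambda\in[\tau,n]$, we restrict $\hat c$ to the \emph{window}
\[
S=I_0\cap\psi\big(\{u\in Q:\ \lambda<J_\psi(u)\le2\lambda\}\big).
\]
This gives a collection $(S_j,\hat c_j)_{j\in\J}$ indexed by $j=(Q,\psi,h,\lambda)$. It depends only on $d$, $r$ and the data, and its size is polynomial in $n$. The next result says that a few of its members are enough.

\begin{thm}\label{thm:oracle}
Let $\alpha>0$, $1\le p<s<\infty$ and $0<\eps<1$. There is $r_0=r_0(d,\alpha,p,s,\eps)$ such that the following holds for $r\ge r_0$, every tame family $\T$, all $L,M$ and $n$ large enough. For each $f\in\Sigma_\T(\alpha,L,s,M)$ there is a deterministic set $\J_0\subset\J$ with
\[
|\J_0|\le Cn^{\eps},\qquad \Big|I_0\setminus\bigcup_{j\in\J_0}S_j\Big|\le Cn^{-s'+\eps},\qquad
\sum_{j\in\J_0}\E\big[\|\hat c_j-f\|_{p,S_j}^p\big]\le C\big(n^{-\nu_0}+n^{-\nu_1+\eps}\big).
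\]
\end{thm}

In dimension one, a chart is a variable bandwidth. For $\psi(u)=x_0+u^a$, the cell $\psi(R)$ containing $x$ has length of order $h|x-x_0|^{1-1/a}\vee h^a$, which is the shape used in \cite{DS} for unbounded derivatives. In higher dimension the cells also bend and flatten along the irregular set.

\begin{rmk}\label{rmk:kernel}
A scalar bandwidth cannot do this. Let $f=2\cdot\one_{x_1<1/2}$ on $I_0$. Consider a bounded even kernel supported in $[-1,1]^d$, of any order, and any deterministic bandwidth $h(x)\le1/8$. Let $x\in[1/4,3/4]^d$ with $0<1/2-x_1<n^{-1/d}$, so that $f(x)=2$. If $h(x)\ge C_0n^{-1/d}$ with $C_0$ large, the mean of the estimator is at most $3/2$. Otherwise its window is empty with probability bounded away from zero. Hence $\E\|\hat f_h-f\|_{p,I_0}^p\ge cn^{-1/d}$. For $p=2$ and $d\ge2$, this is slower than $n^{-\nu_0}$ as soon as $\alpha>d/(2d-2)$.
\end{rmk}

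\begin{exe}\textbf{Piecewise H\"older densities.}
Let $f=\sum_{i=1}^mw_ig_i$, where $g_i\in\Sigma(\alpha,L)$ and the $w_i\ge0$ range over a definable family, with bounded $L_s$-norms. Choose disjoint closed intervals $\Delta_i\subset I$ and smooth functions $b_i$ equal to $1$ on $\Delta_i$ and to $0$ on the other intervals. Then $f=Tg$ for
\[
G(x,t)=x,\qquad w(x,t)=\sum_iw_i(x)\frac{\one_{\Delta_i}(t)}{|\Delta_i|},\qquad g(x,t)=\sum_ig_i(x)b_i(t).
\]
For instance the $w_i$ can be the indicators of unknown sets, each defined by a bounded number of polynomial inequalities of bounded degree. Then $s=\infty$, and no separation or transversality of the boundaries is needed.
\end{exe}

\begin{exe}\textbf{Unbounded densities.}
With $G$ the identity we obtain $f=|P|^{-a}g$, where $P$ is an unknown polynomial of bounded degree with $\||P|^{-a}\|_s\le M$. We also obtain Beta or Dirichlet densities with unknown parameters and support, multiplied by a H\"older function.
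\end{exe}

\begin{exe}\textbf{Smooth laws seen through a map.}
Let $X=G(Z)$, where $Z$ has a H\"older density on $I^D$ (set $w=0$ where $G$ leaves $I_0$). Suppose that $G$ is analytic near $[0,1]^D$ and that its differential has rank $d$ at some point of the cube. Then $T1\in L_s$ for some $s>1$, see \cite{GHS}, so no further assumption is needed for $p=1$. One can also let $G_\theta$ run over all neural networks with a given architecture and ReLU or sigmoid activations. The bounds are then uniform over all network weights such that $\|T_\theta1\|_s\le M$.
\end{exe}

\subsection{Lower bound result}

\begin{thm}\label{thm:LB}
Let $\alpha>0$ and $1\le p<s\le\infty$. Estimators are based on $n$ observations.
\begin{enumerate}[label=(\roman*)]
\item Let $\T$ consist of any single tame pair $(w,G)$ with $0<\|w\|_s\le M$ and $\|T1\|_s\le M$. Then, for $n$ large enough,
\[
\inf_{\hat f}\ \sup_{f\in\Sigma_\T(\alpha,L,s,M)}\E\big[\|\hat f-f\|_{p,I_0}^p\big]\ge cn^{-\nu_0}.
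\]
\item If $L\ge1$ and $M\ge2$, there is a semialgebraic family $\T$ for which this minimax risk is at least $c(n^{-\nu_0}+n^{-\nu_1})$.
\item Let $d\ge2$ and $b_n=n^{o(1)}$. For every sequence of estimators $\hat f_n$, there is a tame density $f\in L_s(I_0)$ such that $\limsup_n n^{\nu_1}b_n^{-1}\E\|\hat f_n-f\|_{p,I_0}^p=\infty$.
\item Let $d\ge2$. For every sequence of estimators $\hat f_n$, there is a tame density $f$ on $I_0$ such that $\limsup_n(\log n)^2\,\E\|\hat f_n-f\|_{1,I_0}=\infty$.
\end{enumerate}
\end{thm}

By (i), no tame transformation makes the problem easier, even when it is known. The density in (iii) belongs to one of our classes, with $w=f$, $g=1$ and $G$ the identity. By (iv), there is no polynomial rate without an assumption such as $s>1$.

\section{Spatial adaptation to unknown irregularities}\label{sec:adapt}

The set $\J_0$ is unknown. Searching over subsets of $\J$ would take super-polynomial time, and a pointwise selection rule would lose a logarithm. We build instead one estimator that is nearly as good as $\hat c_j$ on $S_j$, for every $j$ at the same time.

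Let $(S_j,c_j)_{j\in\J}$ be any deterministic Borel subsets of $I_0$ and nonnegative Borel functions on them. Let $A\ge2$ be dyadic with $c_j+1\le A$ for all $j$. An \emph{expert} is a triple $e=(j,H,a)$, where $H\in[1,A]$ and $a\in[1/n,A]$ are dyadic. Denote by $\mathcal E$ the set of experts and put
\[
S_e=\Big\{x\in S_j:\frac H2<c_j(x)+1\le H\Big\},\quad \kappa_e=\frac{a}{16(H+a)},\quad \sigma_a(y)=\operatorname{sign}(y)\min\Big\{1,\Big(\frac{|y|}a-1\Big)_+\Big\}.
\]
Start from the weights $\omega_{e,1}=1$ and a sample of size $n$. For $t=1,\dots,t_*$, where $t_*=nA/2$, proceed as follows.
\begin{enumerate}
\item Define $\hat f_t(x)$ as the smallest solution $y\ge0$ of
\begin{equation}\label{eq:root}
\sum_{e=(j,H,a)}\omega_{e,t}\,\kappa_e\one_{S_e}(x)\,\sigma_a(c_j(x)-y)=0,
\end{equation}
and set $b_{e,t}=\kappa_e\one_{S_e}\sigma_a(c_j-\hat f_t)$.
\item Draw independently $U_t$ uniform on $I_0$ and $B_t$ Bernoulli with parameter $1/A$. If $B_t=1$, let $Y_t$ be the next unused observation. Set
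\[
\xi_{e,t}=B_t\,b_{e,t}(Y_t)-A^{-1}b_{e,t}(U_t)\hat f_t(U_t),\qquad \omega_{e,t+1}=\omega_{e,t}(1+\xi_{e,t}).
\]
\end{enumerate}
The aggregate is $\hat f=t_*^{-1}\sum_t\hat f_t$, or $0$ if the sample runs out.

The left-hand side of \eqref{eq:root} is continuous, piecewise linear and nonincreasing in $y$. It is nonnegative at $0$ and nonpositive at $\max_jc_j(x)\one_{S_j}(x)$. So $\hat f_t(x)$ exists and lies between these two values. Moreover $|\xi_{e,t}|\le1/8$, and the weights stay positive.

Informally, expert $e$ bets that the data will side with $c_j$ wherever $\hat f_t$ differs from $c_j$ by more than $a$. Equation \eqref{eq:root} makes the bets cancel, as in defensive forecasting \cite{VTS}, and the update is the rule Prod of \cite{CMS}. For global $L_1$ and $L_p$ aggregation based on the differences between estimators, see \cite{BKM,Gol}.

\begin{thm}\label{thm:agg}
Let $1\le p<s<\infty$, $n\ge4$, $M\ge1$, and suppose that $|\J|$ and $A$ are at most $n^K$. If $\|f\|_{s,I_0}\le M$ and $c_j\le Mn^{1/(s-1)}$ for all $j$, then for every $j\in\J$,
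\[
\E\big[\|\hat f-f\|_{p,S_j}^p\big]\le C\|c_j-f\|_{p,S_j}^p+C(\log n)^3\big(n^{-p/2}+n^{-\nu_1}\big),
\]
where $C$ depends only on $(p,s,M,K)$.
\end{thm}

The logarithm multiplies only the remainder. Given $2n$ observations, we compute the estimators \eqref{eq:local} on the first half and aggregate them with the second half. They are bounded by a deterministic power of $n$ (see Section \ref{sec:prfmain}), which fixes $A$. Call the result $\hat f^{(r)}$.

\begin{thm}[Rates of convergence]\label{thm:main}
Let $\alpha>0$, $1\le p<s\le\infty$ and $\eps>0$. There is $r_0=r_0(d,\alpha,p,s,\eps)$ such that, for $r\ge r_0$, every tame family $\T$, all $L,M$ and $n$ large enough,
\[
\sup_{f\in\Sigma_\T(\alpha,L,s,M)}\E\big[\|\hat f^{(r)}-f\|_{p,I_0}^p\big]\le C\left(n^{-\frac{p\alpha}{2\alpha+d}}+n^{-\frac{s-p}{s-1}+\eps}\right).
\]
The construction of $\hat f^{(r)}$ uses only $d$ and $r$. Its value at any point is computed in $n^{K(d,r)}$ operations.
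\end{thm}

Here an operation is an arithmetic operation or a comparison of reals, a uniform random draw, or the extraction of a root of a univariate polynomial of degree at most $r+1$. The inequality $\nu_0<\nu_1$ is equivalent to \eqref{eq:pstar} below. Theorem \ref{thm:main} and Theorem \ref{thm:LB} (i) and (iii) therefore tell exactly when irregularities cost nothing.

\begin{cor}
Let $\alpha>0$ and $1\le p<s\le\infty$. Suppose that
\begin{equation}\label{eq:pstar}
p<\frac{s(2\alpha+d)}{\alpha s+\alpha+d}\qquad\Big(p<2+\frac d\alpha\ \text{ if }s=\infty\Big),
\end{equation}
which always holds for $p=1$. Then, for $r$ large enough, $\hat f^{(r)}$ has risk $O(n^{-p\alpha/(2\alpha+d)})$ on all the classes $\Sigma_\T(\alpha,L,s,M)$. This is the minimax rate on each class that contains a density not vanishing on $I_0$ almost everywhere. If $d\ge2$ and \eqref{eq:pstar} fails, no sequence of estimators attains this rate on all these classes.
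\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:oracle}}

Write $f=T_\theta g$ and $f_0=T_\theta1$, both extended by zero outside $I_0$, so that $0\le f\le Lf_0$. We drop the index $\theta$. The first lemma shows that $f$ has some positive regularity in $L_1$.

\begin{lemma}\label{lem:mod}
Let $\gamma=(\alpha\wedge1)/(3s')$. Then $\|f(\cdot+y)-f\|_1\le C|y|^\gamma$ for $|y|\le1$.
\end{lemma}

\begin{proof}
Apply Theorem A with $j=1$ to $\{(\theta,x,z):x=G_\theta(z)\}$ and fix $\theta$. Up to a null set, $I_0$ is the disjoint union of at most $C$ sets $B=\chi(I^d)$. The cells of the graph above $B$ have maps $(u,v)\mapsto(\chi(u),\phi(u,v))$. Since $\chi(u)=G(\phi(u,v))$, each $\phi$ is injective, and the images of these maps $\phi$ partition $G^{-1}(B)$. The cells thus have dimension at most $D$, and those of smaller dimension have null images in $I^D$. For the others $v$ ranges over $I^{D-d}$. For a Borel set $E\subset I^d$, changing variables on both sides of $\int_{\chi(E)}f=\int_{G^{-1}(\chi(E))}gw$ shows that, for almost every $u$,
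\[
f(\chi(u))J_\chi(u)=\sum_\phi\int(gw)(\phi(u,v))\,|\det D\phi(u,v)|\rmd v .
\]

For $\Lambda\ge1$, define $f^\Lambda$ by the same formula with $w\wedge\Lambda$ in place of $w$ where $J_\chi\ge1/\Lambda$, and by zero elsewhere. The sets $\chi(\{J_\chi<1/\Lambda\})$ have total volume at most $C/\Lambda$. By H\"older's inequality,
\[
\|f-f^\Lambda\|_1\le L\int(w-\Lambda)_++LM(C/\Lambda)^{1/s'}\le LM^s\Lambda^{1-s}+C\Lambda^{-1/s'}\le C\Lambda^{-1/s'}.
\]

Now $f^\Lambda(x)$ is a sum of at most $C$ terms $\int g(\zeta(x,v))a(x,v)\rmd v$. Here $\zeta(x,v)=\phi(\chi^{-1}(x),v)$ and $0\le a\le C\Lambda^2$, and both functions are extended by zero for $x\notin B$. They are definable in $(\theta,\Lambda,x,v)$. On each line parallel to an $x$-axis, $a$ and the components of $\zeta$ therefore have at most $C$ monotone pieces. Their total variations on the line are at most $C\Lambda^2$ and $C$ respectively. Hence, uniformly in $v$,
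\[
\int|a(x+y,v)-a(x,v)|\rmd x\le C\Lambda^2|y|,\qquad\int|\zeta(x+y,v)-\zeta(x,v)|\rmd x\le C|y| .
\]
As $g$ is bounded and $(\alpha\wedge1)$-H\"older, Jensen's inequality gives $\|f^\Lambda(\cdot+y)-f^\Lambda\|_1\le C\Lambda^2|y|^{\alpha\wedge1}$. Take $\Lambda=|y|^{-(\alpha\wedge1)/3}$.
\end{proof}

This allows us to smooth $f$ at a very small scale. For $0<\rho<1$ and $x\in\R^d$, set
\[
f_\rho(x)=\rho^{-d}\int_{I^D}g(z)\,\big(w(z)\wedge\rho^{-1}\big)\,\one_{|G(z)-x|<\rho/2}\rmd z,
\]
and let $f_{0,\rho}$ be the same expression with $g=1$. These are averages, over a cube of side $\rho$, of functions dominated by $Lf_0$ and $f_0$. By H\"older's inequality,
\begin{equation}\label{eq:smooth}
|f_\rho|\le Lf_{0,\rho},\quad\|f_{0,\rho}\|_s\le M,\quad\|f_{0,\rho}\|_\infty^s\le M^s\rho^{-d},\quad|f_\rho(x)-f_\rho(x')|\le C\rho^{-d}|x-x'|^{1/s'}.
\end{equation}
Lemma \ref{lem:mod} and the bound $\int(w-\rho^{-1})_+\le M^s\rho^{s-1}$ give the first inequality below. The second follows by interpolation between $L_1$ and $L_s$, because $p=\nu_1+(1-\nu_1)s$:
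\begin{equation}\label{eq:close}
\|f_\rho-f\|_1\le C\rho^\gamma,\qquad\|f_\rho-f\|_p^p\le C\rho^{\gamma\nu_1}.
\end{equation}

The next lemma is the main step. In suitable coordinates, $f_\rho$ is $\alpha$-smooth relative to $f_{0,\rho}$, with a constant that does not depend on $\rho$.

\begin{lemma}\label{lem:charts}
Let $r\ge\alpha$. For all $\theta$ and $\rho$ there are at most $C$ increasing triangular maps $\chi:I^d\to I_0$, with derivatives up to order $r+2$ bounded by $C$, whose images partition $I_0$ up to a null set, and such that the following holds. Set $F=f_\rho\circ\chi$ and $F_0=f_{0,\rho}\circ\chi$. For every cube $R\subset I^d$ of side $h$ there is a polynomial $P$ of degree at most $2r$ with
\[
|F-P|\le C\big(h^\alpha F_0+\rho^{-d-1}h^r\big)\quad\text{on }R.
\]
The constant $C$ depends neither on $\theta$ nor on $\rho$.
\end{lemma}

\begin{proof}
Apply Theorem A with $j=r+2$ to the definable set
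\[
E=\big\{(\theta,\rho,x,z,t)\in I^{k+1+d+D+1}:\ t<\rho\,w_\theta(z),\ |G_\theta(z)-x|<\rho/2\big\},
\]
and fix $(\theta,\rho)$. The maps $\chi$ are those of the $d$-dimensional cells in the variable $x$. The number $\rho^{d+1}f_\rho(x)$ is the integral of $g(z)$ over the fibre of $E$ at $x$. By property (b), for $x=\chi(u)$ this fibre is, up to a null set, the disjoint union of at most $C$ sets $\phi(u,I^{D+1})$. Viewing $g$ as a function of $(z,t)$, we get
\[
F(u)=\rho^{-d-1}\sum_\phi\int g(\phi(u,v))W_\phi(u,v)\rmd v,\qquad F_0(u)=\rho^{-d-1}\sum_\phi\int W_\phi(u,v)\rmd v,
\]
where $W_\phi=\prod_i\partial_{v_i}\phi_i\ge0$.

Uniformly in $v$, the function $g\circ\phi(\cdot,v)$ is in $\Sigma(\alpha,C)$ and $W_\phi(\cdot,v)$ has bounded derivatives up to order $r$. Let $P_1$ and $P_2$ be their Taylor polynomials at the centre of $R$, of degrees $\lfloor\alpha\rfloor$ and $r-1$. On $R$,
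\[
|(g\circ\phi)W_\phi-P_1P_2|\le|g\circ\phi-P_1|\,W_\phi+|P_1|\,|W_\phi-P_2|\le Ch^\alpha W_\phi+Ch^r .
\]
Integrate in $v$, sum over $\phi$ and multiply by $\rho^{-d-1}$.
\end{proof}

\begin{lemma}\label{lem:poly}
For every chart $(Q,\psi)$ and every cube $R\subset Q$ of side $h$, the volume $V_R=|\psi(R)|=\int_RJ_\psi$ satisfies $V_R\ge ch^d\sup_RJ_\psi$, and $|\Pi_R|\le C/V_R$. The constants depend only on $d$ and $r$.
\end{lemma}

\begin{proof}
For polynomials $P$ and $J$ of degrees at most $2r$ and $dr$,
\[
\int_R|PJ|\ge ch^d\sup_R|P|\,\sup_R|J|.
\]
Indeed, one can rescale so that $R$ is the unit cube and both suprema equal $1$. The integral is then a positive continuous function on a compact set. Taking $P=1$ and $J=J_\psi$ gives the first claim. Since $h^d\sup_RJ_\psi\ge V_R$, the Cauchy--Schwarz inequality also yields $\sup_RP^2\le CV_R^{-1}\int_RP^2J_\psi$. This means $\Pi_R(u,u)\le C/V_R$, and we conclude with $\Pi_R(u,u')^2\le\Pi_R(u,u)\Pi_R(u',u')$.
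\end{proof}

\paragraph{Choice of the windows}
Define $\rho$ by $\rho^{\gamma\nu_1}=n^{-(d+1+s')}$. It does not depend on $r$. We can therefore choose $r_0\ge\alpha$ such that, for $r\ge r_0$ and $n$ large,
\begin{equation}\label{eq:r}
\rho^{-d-1}\tau^{1/s'}\le n^{-1},\qquad\eta^{-(2\alpha+d)s'}\log n\le n^\eps .
\end{equation}
In particular $\tau\le n^{-s'}$.

Consider a map $\chi$ of Lemma \ref{lem:charts} and a dyadic cube $Q$ of side $\eta$. The Taylor polynomial of $\chi$ of degree $r+1$ at the centre of $Q$ is triangular, has bounded coefficients, and is within $C\eta^{r+1}=o(\tau)$ of $\chi$ in $C^1(Q)$. Add $\tau u_i$ to its $i$-th component and round the coefficients to $\tau^2\mathbb Z$. Since $\partial_i\chi_i\ge0$, for $n$ large this gives a chart $(Q,\psi)$ with
\begin{equation}\label{eq:psi}
|\psi-\chi|\le2\tau,\qquad|J_\psi-J_\chi|\le C\tau,\qquad|f_\rho\circ\psi-F|\le C/n\qquad\text{on }Q.
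\end{equation}
The last bound follows from \eqref{eq:smooth} and \eqref{eq:r}.

We also have $|\chi(Q)\setminus\psi(Q)|\le C\tau$. To see it, extend the Lipschitz map $\chi$ to $\overline Q$. Almost every $x\in\chi(Q)$ is a regular value of $\chi$ on $Q$. If such a point is at distance more than $2\tau$ from $\chi(\partial Q)$, the linear homotopy from $\chi$ to $\psi$ gives $\deg(\psi,Q,x)=\deg(\chi,Q,x)=1$, so $x\in\psi(Q)$. The $2\tau$-neighbourhood of $\chi(\partial Q)$ has volume at most $C\tau$.

For dyadic $\lambda$, set $n_\lambda=n\lambda^{1/s'}$ and let $h_\lambda$ be the largest dyadic number not exceeding $n_\lambda^{-1/(2\alpha+d)}$. Let $\lambda_0$ be the smallest dyadic number with $n_{\lambda_0}\ge\eta^{-(2\alpha+d)}$. By \eqref{eq:r}, $\tau\le n^{-s'}\le\lambda_0\le Cn^{-s'+\eps}$. We let $\J_0$ consist of the indices $(Q,\psi,h_\lambda,\lambda)$, for all pairs $(\chi,Q)$ and all dyadic $\lambda$ with $\lambda_0\le\lambda\le\sup_QJ_\psi$. Since $\sup_QJ_\psi\le C$, these indices satisfy $1/n\le h_\lambda\le\eta$ and belong to $\J$ for $n$ large. We have $|\J_0|\le C\eta^{-d}\log n\le Cn^\eps$.

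Up to a null set, a point outside the windows of $\J_0$ lies in some $\chi(Q)\setminus\psi(Q)$ or in some $\psi(\{u\in Q:J_\psi(u)\le\lambda_0\})$. These sets have total volume at most $C\eta^{-d}\tau+C\lambda_0\le Cn^{-s'+\eps}$.

\paragraph{Point-wise risk}
Fix $j=(Q,\psi,h,\lambda)\in\J_0$ and $x=\psi(u)\in S_j$, with $u$ in the cube $R$. By Lemma \ref{lem:poly}, $V_R\ge c\lambda h^d\ge cn^{-s'-d}$. Thus \eqref{eq:close}, \eqref{eq:psi} and the choice of $\rho$ give
\begin{equation}\label{eq:L1}
\int_R|f\circ\psi-F|J_\psi\le\|f-f_\rho\|_1+CV_R/n\le CV_R/n .
\end{equation}
Set $\bar F(u)=F_0(u)+V_R^{-1}\int_RF_0J_\psi$. Let $P$ be the polynomial of Lemma \ref{lem:charts}, and note that $\rho^{-d-1}h^r\le1/n$. Since $\Pi_R$ reproduces $P$,
\[
\E[\tilde f(x)]-P(u)=\int_R\Pi_R(u,u')\big(f\circ\psi-P\big)(u')J_\psi(u')\rmd u' .
\]
Lemmas \ref{lem:charts} and \ref{lem:poly}, together with \eqref{eq:psi} and \eqref{eq:L1}, then bound the bias:
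\[
|\E[\tilde f(x)]-f_\rho(x)|\le C\big(h^\alpha\bar F(u)+n^{-1}\big).
\]

The variable $\tilde f(x)$ is an average of $n$ i.i.d.\ terms bounded by $C/V_R$. By \eqref{eq:L1} and $|F|\le LF_0$, each is nonzero with probability at most $CV_R(\bar F(u)+n^{-1})$. Bernstein's inequality gives
\[
\E\big[|\tilde f(x)-\E\tilde f(x)|^p\big]\le C\Big(\frac{\bar F(u)+n^{-1}}{nV_R}\Big)^{p/2}+\frac C{(nV_R)^p}.
\]
Multiplying by $\one_{N_R\ge\log^2n}$ changes $\tilde f(x)$ by at most $C\log^2n/(nV_R)$. Taking the positive part brings it closer to $f(x)$. Altogether,
\begin{equation}\label{eq:point}
\E\big[|\hat c_j(x)-f(x)|^p\big]\le C\Big\{(h^\alpha\bar F(u))^p+\Big(\frac{\bar F(u)}{n\lambda h^d}\Big)^{p/2}+\Big(\frac{\log^2n}{n\lambda h^d}\Big)^p+n^{-p}+|f_\rho(x)-f(x)|^p\Big\}.
\end{equation}

\paragraph{Integrated risk}
By \eqref{eq:close}, the last two terms of \eqref{eq:point} contribute at most $Cn^{\eps-1}$ over all windows of $\J_0$. For the other terms, fix $\lambda$ and $h=h_\lambda$. The volumes of the windows of level $\lambda$ sum to at most $C\lambda$. By Jensen's inequality, \eqref{eq:smooth}, \eqref{eq:r} and \eqref{eq:psi},
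\[
\sum_{\chi,Q}\int_Q\bar F^sJ_\psi\le2^s\sum_{\chi,Q}\int_QF_0^s\,(J_\chi+C\tau)\le C\big(\|f_{0,\rho}\|_s^s+\tau\rho^{-d}\big)\le C.
\]
By H\"older's inequality, the integrals of $(\bar F\circ\psi^{-1})^q$ over the windows of level $\lambda$ then sum to at most $C\lambda^{1-q/s}$, for $0\le q\le s$. The contribution of level $\lambda$ is therefore at most
\[
C\lambda^{1-p/s}\Big\{h^{p\alpha}+(n_\lambda h^d)^{-p/2}+\Big(\frac{\log^2n}{n_\lambda h^d}\Big)^p\Big\}\le C\lambda^{1-p/s}h^{p\alpha}\le Cn^{-\nu_1}n_\lambda^{\nu_1-\nu_0}.
\]
We used $n_\lambda h^d\ge ch^{-2\alpha}$, then $h^\alpha\log^2n\le\eta^\alpha\log^2n\le C$, and finally $\lambda^{1-p/s}=(n_\lambda/n)^{\nu_1}$. The numbers $n_\lambda$ form a geometric sequence in $[1,Cn]$. The sum over $\lambda$ is at most $Cn^{-\nu_0}$ if $\nu_0<\nu_1$, and at most $Cn^{-\nu_1}\log n$ otherwise. \qed

\subsection{Proof of Theorem \ref{thm:LB}}

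We use Assouad's lemma (see \cite{Tsyb}, Section 2.7.2) in the following form. Consider densities indexed by $\{0,1\}^N$ and disjoint regions of $I_0$ such that, on the $i$-th region, the density depends only on the $i$-th bit. Suppose that its two values there differ by at least $\Delta$ in $\|\cdot\|_p^p$. Suppose also that changing one bit moves the law of the sample by at most $1/2$ in total variation. Then every estimator has risk at least $c_pN\Delta$ at one of these densities. In (i) and (ii), the mass missing from $I_0$ is spread uniformly on a fixed cube outside $I_0$.

\paragraph{Proof of (i)}
Let $j>\alpha+2$ be an integer. There is an open set on which $w>0$, $w$ and $G$ are $C^j$, and $G$ has constant rank. This rank is $d$, since otherwise $G$ would map a set of positive $w$-mass to a null set. So there is a $C^j$ diffeomorphism $\zeta$, from a neighbourhood of a closed box $B\times B'\subset\R^d\times\R^{D-d}$ into this open set, with $G(\zeta(x,t))=x$. The function $W=(w\circ\zeta)|\det D\zeta|$ is positive and $C^{j-1}$, and $T1\ge c$ on $B$.

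Fix a smooth function $b$ of integral $1$ supported inside $B'$ (take $b=1$ if $D=d$), and let $c_0=\min(L/2,1/M)$. For $\xi$ of integral zero supported inside $B$, with small enough $\alpha$-H\"older norm, set
\[
g=c_0+\Big(\frac{\xi(x)b(t)}{W(x,t)}\Big)\circ\zeta^{-1}.
\]
Then $g\in\Sigma(\alpha,L)$, and $Tg=c_0T1+\xi$ is bounded below on $B$. Let $h=n^{-1/(2\alpha+d)}$. Take for $\xi$ the sums of subfamilies of $N\asymp h^{-d}$ disjoint smooth bumps of integral zero, width $h$ and height $c_1h^\alpha$. Changing one bit costs at most $Cc_1^2/n$ in $\chi^2$-divergence per observation. For $c_1$ small, Assouad's lemma gives the bound $ch^{p\alpha}$.

\paragraph{Proof of (ii)}
Let $G$ be the identity and $w_\theta(z)=1+(\theta_1^{-1}-1)\one_{z_1<\theta_2-1/2}$. This family contains $w=1$, so (i) applies. It also contains $w=1+H\one_{z_1<1/(nH)}$ with $H=n^{1/(s-1)}$, whose $L_s$-norm is at most $2$. With $g=1/2$, the two densities are at total variation distance $1/(2n)$. They differ by $2^{-p}H^{p-1}/n=2^{-p}n^{-\nu_1}$ in $\|\cdot\|_{p,I_0}^p$. Apply the lemma with $N=1$.

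\paragraph{Proof of (iii) and (iv)}
We use two known facts. There is a residual subset of the Baire space $C^\infty(\R)$, with the Whitney topology, whose elements have a tame restriction to $[0,1]$ (Le Gal \cite{LeGal}, see also \cite{Gri}). Every o-minimal structure remains o-minimal when $\exp$ is added (Speissegger \cite{Spe}).

Statement (iv) is treated as the case $p=s=1$. For $s<\infty$, let $q$ be the probability density proportional to $y^{-1/s}\log^{-2}(1/y)$ on $(0,e^{-2s})$. For $s=\infty$, let $q$ be uniform on $(0,1/2)$. In both cases $q\in L_s$ and $q$ is nonincreasing on $(0,\infty)$. Let $\mathcal O$ be the open set of $\varphi\in C^\infty(\R)$ with $1/4<\varphi<1/2$ on $[0,1]$, and put
\[
f_\varphi(x)=q(x_2-\varphi(x_1)),\qquad x\in I_0 .
\]
This density is tame for all $\varphi$ in a residual subset of $\mathcal O$.

Let $\mathcal R_n(\varphi)$ be the risk of $\hat f_n$ at $f_\varphi$. Set $v_n=b_nn^{-\nu_1}$ in case (iii) and $v_n=(\log n)^{-2}$ in case (iv). By Fatou's lemma, $\mathcal R_n$ is lower semicontinuous for uniform convergence on $[0,1]$. So the sets
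\[
\mathcal K_l=\{\varphi\in\mathcal O:\ \mathcal R_n(\varphi)\le lv_n\text{ for all }n\ge l\},\qquad l\ge2,
\]
are closed in $\mathcal O$. By Baire's theorem it suffices to show that they have empty interior.

Consider a neighbourhood of some $\varphi_0\in\mathcal O$. Let $b$ be smooth and supported in $(0,1)$, with $0\le b\le1$ and $b=1$ on $[1/4,3/4]$. For some integer $j$, the neighbourhood contains all the functions
\[
\varphi_0+\delta\sum_{i=0}^{N-1}\iota_i\,b(N\cdot-i),\qquad\iota\in\{0,1\}^N,
\]
as soon as $\delta N^j$ is small. Since $q$ is monotone, changing one bit moves the density by at most $N^{-1}\int_0^\delta q$ in total variation. It moves it by at least $(2N)^{-1}\int_0^\delta q^p$ in $\|\cdot\|_p^p$. If $n\int_0^\delta q\le N/2$, the supremum of $\mathcal R_n$ on the neighbourhood is therefore at least $c\int_0^\delta q^p$.

In case (iii), take $N=\lceil n^{1/(j+2)}\rceil$ and $\delta=(c_1N/n)^{s'}$ with $c_1$ small. The supremum is then at least $c(N/n)^{\nu_1}(\log n)^{-2p}$. In case (iv), take $N=2n$ and $\delta=n^{-j-1}$, which gives $c/\log n$. In both cases the ratio to $v_n$ tends to infinity, so the neighbourhood is not contained in $\mathcal K_l$. \qed

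\subsection{Proof of Theorem \ref{thm:agg}}

The number of observations requested is binomial with mean $n/2$, so the sample runs out with probability at most $e^{-n/6}$. This event adds at most $M^pe^{-n/6}$ to the risk. We may thus argue as if the sample were infinite.

\paragraph{An inequality for each expert}
By \eqref{eq:root}, $\sum_e\omega_{e,t}b_{e,t}(x)=0$ for every $x$. Hence the total weight is constant and equal to $|\mathcal E|$. As $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/8$, every expert satisfies
\[
\sum_{t\le t_*}(\xi_{e,t}-\xi_{e,t}^2)\le\log\omega_{e,t_*+1}\le\log|\mathcal E| .
\]
Given the past, $\xi_{e,t}$ has mean $A^{-1}\int b_{e,t}(f-\hat f_t)$. Since $\hat f_t\le A$, its second moment is at most $2A^{-1}\int b_{e,t}^2(f+\hat f_t)$. As $t_*/A=n/2$, we obtain
\begin{equation}\label{eq:regret}
\frac1{t_*}\sum_{t\le t_*}\E\int\Big[b_{e,t}(f-\hat f_t)-2b_{e,t}^2(f+\hat f_t)\Big]\le\frac{2\log|\mathcal E|}n .
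\end{equation}

Let $e=(j,H,a)$. On $S_e$ write $\Delta=|c_j-\hat f_t|$, $\delta=|c_j-f|$ and $\sigma=\sigma_a(\Delta)\in[0,1]$. Then $b_{e,t}(f-\hat f_t)\ge\kappa_e\sigma(\Delta-\delta)$. We also have $f+\hat f_t\le2H+\Delta+\delta$, so the definition of $\kappa_e$ gives
\[
2b_{e,t}^2(f+\hat f_t)\le\kappa_e\sigma\Big(\frac a4+\frac{\Delta+\delta}8\Big).
\]
Note that $\sigma>0$ implies $a<\Delta$, and that $\sigma=1$ if $\Delta\ge2a$. The integrand in \eqref{eq:regret} is thus at least
\[
\kappa_e\sigma\Big(\frac58\Delta-\frac98\delta\Big)\ge\kappa_e\Big(\frac12(\Delta-2a)_+-\frac98\delta\one_{\delta>a/9}\Big).
\]
By convexity of $y\mapsto(|c_j-y|-2a)_+$, we conclude that
\begin{equation}\label{eq:level}
\E\int_{S_e}\big(|c_j-\hat f|-2a\big)_+\le\frac94\int_{S_e}\delta\one_{\delta>a/9}+64\Big(1+\frac Ha\Big)\frac{\log|\mathcal E|}n .
\end{equation}

\paragraph{Summation over the levels}
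Let $H_*=4Mn^{1/(s-1)}$. Fix $j$ and $H$ such that the set $S=S_e$, which does not depend on $a$, is not empty. Then $H\le H_*$. Let
\[
\vartheta=\min\big\{1,(H^{s-1}/n)^{1/2}\big\}\asymp(H^{s-1}/n)^{1/2},
\]
and let $a_0$ be the largest dyadic number not exceeding $\vartheta H$. Note that $1/n\le a_0\le H$. Let $\mathcal A=\{a_0\}$ if $p=1$. If $p>1$, let $\mathcal A$ be the set of dyadic numbers in $[a_0,A\wedge H_*]$. For $0\le y\le A\wedge H_*$ and $\delta\ge0$,
\[
y^p\le Ca_0^p+C\sum_{a\in\mathcal A}a^{p-1}(y-2a)_+,\qquad\sum_{a\in\mathcal A}a^{p-1}\delta\one_{\delta>a/9}\le C\delta^p .
\]
For the first inequality with $p>1$ and $y\ge4a_0$, keep only the term with $4a\le y<8a$. We apply it to $y=|c_j-\hat f|$. Since $\log|\mathcal E|$ and $|\mathcal A|$ are at most $C\log n$, inequality \eqref{eq:level} yields
\[
\E\int_S|c_j-\hat f|^p\le C\int_S\delta^p+Ca_0^p|S|+C\,\frac{\log^2n}n\big(H_*^{p-1}+Ha_0^{p-2}\big).
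\]

At each point of $S$, either $\delta\ge H/4$ or $f+1>H/4$. By Markov's inequality, $H^p|S|\le C\int_S\delta^p+CH^{p-s}$. Therefore
\[
a_0^p|S|\le C\int_S\delta^p+C\vartheta^pH^{p-s},\qquad\frac{Ha_0^{p-2}}n\le C\vartheta^pH^{p-s},\qquad\frac{H_*^{p-1}}n\le Cn^{-\nu_1}.
\]
Finally, $\vartheta^pH^{p-s}\le n^{-p/2}H^{p(s-1)/2+p-s}$. The right-hand side is monotone in $H$, so it is bounded by the sum of its values at $1$ and $H_*$, which is at most $C(n^{-p/2}+n^{-\nu_1})$. The sets $S$, for at most $C\log n$ values of $H$, partition $S_j$. Summing over $H$ and using $|\hat f-f|\le|\hat f-c_j|+\delta$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:prfmain}

We may assume $s<\infty$. Indeed, the class for $s=\infty$ is contained in the class for each finite $s$, and $\nu_1\to1$ as $s\to\infty$. We may also assume $\eps<\min(1,p/2-\nu_0)$.

\paragraph{Size of the local estimators}
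By Lemma \ref{lem:poly}, $\hat c_j\le CN_R/(nV_R)$ on $\psi(R)$. For every chart, $V_R\ge(\tau/2n)^d$. So the $\hat c_j$ are bounded by a deterministic power of $n$, and $|\J|$ and $A$ are at most $n^{K}$ with $K=K(d,r)$.

Let $\mu_R=\int_{\psi(R)}f$, and let $\Omega$ be the event that $N_R<\max(\log^2n,\,e^2n\mu_R)$ for all cells of all charts. The inequality $\PP(N_R\ge t)\le(en\mu_R/t)^t$ and a union bound give $\PP(\Omega^c)\le n^Ce^{-\log^2n}$. As $\hat f^{(r)}\le A$, the event $\Omega^c$ contributes $O(1/n)$ to the risk.

On $\Omega$, a cell with $N_R\ge\log^2n$ satisfies $N_R\le e^2n\mu_R$, and thus $\mu_R\ge1/n$ for $n$ large. By H\"older's inequality, $\mu_R\le LMV_R^{1/s'}$. On such a cell,
\[
\hat c_j\le C\mu_R/V_R\le C\mu_R^{-1/(s-1)}\le Cn^{1/(s-1)} .
\]
On the other cells $\hat c_j=0$. So on $\Omega$ this bound holds for all the $\hat c_j$, and hence for $\hat f^{(r)}$.

\paragraph{Risk}
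Let $\J_0$ be given by Theorem \ref{thm:oracle} with $\eps/2$. On $\Omega$, apply Theorem \ref{thm:agg} conditionally on the first half of the sample, and sum over $j\in\J_0$:
\[
\sum_{j\in\J_0}\E\big[\|\hat f^{(r)}-f\|_{p,S_j}^p\one_\Omega\big]\le C\sum_{j\in\J_0}\E\big[\|\hat c_j-f\|_{p,S_j}^p\big]+Cn^{\eps/2}(\log n)^3\big(n^{-p/2}+n^{-\nu_1}\big).
\]
This is at most $C(n^{-\nu_0}+n^{-\nu_1+\eps})$. The set $U=I_0\setminus\bigcup_{j\in\J_0}S_j$ has volume at most $Cn^{-s'+\eps}$. On $\Omega$,
\[
\|\hat f^{(r)}-f\|_{p,U}^p\le C|U|\,n^{p/(s-1)}+C|U|^{1-p/s}\le Cn^{-\nu_1+\eps}.
\]
This proves the risk bound.

\paragraph{Running time}
There are polynomially many pairs $(Q,\psi)$. By quantifier elimination in fixed degree and dimension, the condition $\partial_i\psi_i\ge\tau/2$ on $Q$ is checked in a bounded number of operations. Each kernel $\Pi_R$ is obtained by inverting a matrix of bounded size whose entries are integrals of polynomials on a cube. Testing whether $x\in\psi(Q)$ and computing $\psi^{-1}(x)$ requires $d$ univariate root extractions. Equation \eqref{eq:root} is solved at a given point by sorting its breakpoints. Each of the $nA/2$ rounds solves it at no more than two points. Once the weights are stored, $\hat f^{(r)}(x)$ requires $nA/2$ further solutions. \qed

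\end{document}
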